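# A Short Convergence Analysis of Dynamic Softmax Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

Dynamic policy gradient solves a finite-time Markov decision process (MDP) by training one softmax policy per epoch, starting with the last. Klein, Weissmann and Döring (2024) showed that the number of exact gradient steps needed for accuracy $\epsilon$ is of order $H^3/\epsilon$, up to a model-dependent constant. This article proves their theorem in about a page, with the same constants and for every initialisation. The proof includes the finiteness of the model-dependent constant and cites no convergence result.

The argument extends to sampled gradients. Under uniform initialisation it gives their stochastic theorem with a smaller batch size. For general initialisations the batch size needs a correction, and we show that the uncorrected statement is false.

## 1 Introduction

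Policy gradient (PG) methods optimise a parametrised policy by gradient ascent (Williams, 1992). The objective is not concave even for tabular softmax policies, so global convergence needs a separate argument. Agarwal et al. (2021) proved asymptotic convergence. Mei et al. (2020) obtained the rate $O(1/(c^2n))$ from smoothness and a Polyak–Łojasiewicz (PL) inequality. Here $c$ is the infimum, over the whole run, of the probability of the optimal action. The hard part is to show that $c>0$, which they deduce from asymptotic convergence.

Klein, Weissmann and Döring (2024), KWD for short, introduced dynamic PG for finite-time MDPs, an instance of policy search by dynamic programming (Bagnell et al., 2003). Their main theorem is the $H^3/\epsilon$ bound for this algorithm (KWD, Theorem 3.5), and its proof follows the route above.

We give a direct proof. Let $Z_n$ be the softmax normaliser in step $n$, and watch the quantities $e^{-\theta(a)}$. Each moves by $O(1/Z_n)$ per step. Until the optimal action becomes the most probable one, its own quantity decreases by at least a fixed multiple of $1/Z_n$. Since it stays positive, $\sum 1/Z_n$ is bounded over that period. This bounds the logits, and therefore the length of the period, so $c>0$. The rate then follows from one identity.

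Several ingredients have appeared before. Liu et al. (2024) replaced smoothness by a direct calculation of the one-step improvement, and our identity (5) is a variant of theirs. Barzdukas et al. (2026, Appendix A) use the substitution $e^{-\theta}$ to analyse the continuous-time gradient flow. Lattimore (2026) and Jia and Ouyang (2026) combine it with conservation of the logit sum to bound regret. Mei et al. (2020) observed that an optimal action keeps its lead, and Lattimore (2026) uses a version with a margin, as in our (4).

In discrete time, Wang et al. (2026) give a recent proof of global convergence for bandits with a unique optimal action. It sorts the actions by their limiting advantage and determines which logits diverge. What we add is the finite-time argument above. It needs no limits, allows ties and is uniform in the step size.

We also treat sampled gradients, for which almost sure asymptotic convergence of REINFORCE is known (Robertson et al., 2025). A pathwise perturbation of our proof gives Theorem 4.2 of KWD for the uniform initialisation. It also gives that theorem for any other initialisation once the number of steps exceeds a model-dependent threshold. We do not prove the unrestricted statement, because it is false (Proposition 4.2). The bounds in KWD for training all epochs simultaneously also fail (Appendix D.2). None of the convergence proofs depends on these counterexamples.

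## 2 Finite-time horizon MDPs and dynamic policy gradient

Consider epochs $h=0,\dots,H-1$, finite state spaces $\mathcal S_h$, finite action sets $\mathcal A_s\subseteq\mathcal A$, transition probabilities $p$ and rewards $r(s,a)\in[0,R^*]$. Put $R_h=(H-h)R^*$. For a policy $\pi=(\pi_h)$, let $V_h^\pi(s)$ be the expected reward from epoch $h$ onwards, and let $V_h^*$ be its optimal value. Both vanish for $h=H$. The tabular softmax policy is $\pi^\theta(a|s)\propto e^{\theta(s,a)}$.

**Dynamic policy gradient.** The epochs are treated in the order $h=H-1,\dots,0$. When epoch $h$ begins, the policies $\hat\pi_{h+1},\dots,\hat\pi_{H-1}$ are already fixed, and so is
$$Q_h(s,a)=r(s,a)+\sum_{s'}p(s'|s,a)V_{h+1}^{\hat\pi}(s')\in[0,R_h].$$
Choose a strictly positive distribution $\mu_h$ on $\mathcal S_h$ and any initialisation $\theta_h^{(0)}$. The algorithm iterates
$$\theta_h^{(n+1)}=\theta_h^{(n)}+\eta_h\nabla J_h(\theta_h^{(n)}),\qquad J_h(\theta)=\sum_{s,a}\mu_h(s)\pi^\theta(a|s)Q_h(s,a),\tag{1}$$
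and sets $\hat\pi_h=\pi^{\theta_h^{(N_h)}}$.

Let $a_h^*(s)$ maximise $Q_h(s,\cdot)$, with ties broken in favour of the largest initial logit. The model-dependent constant is
$$c_h=\inf_{n\ge0}\min_{s\in\mathcal S_h}\pi^{\theta_h^{(n)}}(a_h^*(s)|s).$$
By (4) below, any other way of breaking ties can only decrease $c_h$, so our bounds cover those choices too. The local error is
$$E_h(\theta,s)=\max_aQ_h(s,a)-\sum_a\pi^\theta(a|s)Q_h(s,a).$$

## 3 Convergence with exact gradients

We first control $c_h$, then bound the error in one epoch, and finally add up the errors. Appendices A and B contain the whole proof.

Let $n_h(s)$ be the first step of (1) at which $a_h^*(s)$ is a most probable action in state $s$. Put
$$t_h=\max_{s\in\mathcal S_h}\ \eta_hR_h\,\mu_h(s)\,n_h(s).$$

**Proposition 3.1.** *Let $0<\eta_h\le 1/(2R_h)$. Then $t_h$ and $1/c_h$ are bounded by a finite constant $T_h$ that depends only on $Q_h/R_h$ and $\theta_h^{(0)}$. For the uniform initialisation, $t_h=0$ and $c_h\ge1/|\mathcal A|$.*

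**Lemma 3.2.** *Let $0<\eta_h\le 1/(2R_h)$. Then for all $s\in\mathcal S_h$ and $n\ge1$,*
$$E_h(\theta_h^{(n)},s)\le\frac{2}{\eta_h\,\mu_h(s)\,c_h^2\,n}.$$

Together they give the main theorem.

**Theorem 3.3** (KWD, Theorem 3.5). *Let $\epsilon>0$ and let the initialisation be arbitrary. For every $h$ choose*
$$\eta_h=\frac1{2(H-h)R^*},\qquad N_h\ge\frac{4(H-h)HR^*}{c_h^2\,\epsilon}\Big\|\frac1{\mu_h}\Big\|_\infty .$$
*Then $V_0^*(s)-V_0^{\hat\pi}(s)\le\epsilon$ for all $s\in\mathcal S_0$. The constants $c_h$ are positive, and under uniform initialisation they may be replaced by $1/|\mathcal A|$.*

**Comparison of the proofs.** The original proof uses a Hessian bound, the performance difference lemma, a PL inequality, a case analysis of invariant regions and the asymptotic convergence theorem of Agarwal et al. (2021). None of these is needed here. Working state by state also avoids an invalid step in Lemma B.9 of KWD, where a Euclidean norm is bounded from below by an $\ell^1$-norm.

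## 4 Convergence analysis of stochastic dynamic policy gradient

**Gradient estimator.** In each step draw $K_h$ independent trajectories, with $s^i\sim\mu_h$, $a^i\sim\pi^\theta(\cdot|s^i)$ and later actions taken from $\hat\pi$. Let $\hat R^i\in[0,R_h]$ be their total rewards. The stochastic algorithm replaces $\nabla J_h$ in (1) by
$$\widehat\nabla J_h(\theta)=\frac1{K_h}\sum_{i=1}^{K_h}\nabla\log\pi^\theta(a^i|s^i)\,\hat R^i .$$

As in KWD, $c_h$ refers to the exact iteration (1) with the same $Q_h$, step size and initialisation. The same convention applies to $t_h$. Both may be random, but they are determined when epoch $h$ begins. Conditions involving them are required almost surely, and $N_h$ and $K_h$ may be chosen at that moment.

**Theorem 4.1.** *Let $\epsilon>0$ and $\delta\in(0,1]$, and let the initialisation be arbitrary. Suppose that for every $h$*
$$N_h\ge\Big(\frac{12(H-h)R^*H^2\,\|1/\mu_h\|_\infty}{\delta\, c_h^2\,\epsilon}\Big)^2,\qquad \eta_h=\frac1{2(H-h)R^*\sqrt{N_h}},\tag{2}$$
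*and $K_h\ge e^{4t_h}N_h^2$. Then*
$$\mathbb P\big(\forall s\in\mathcal S_0:\ V_0^*(s)-V_0^{\hat\pi}(s)<\epsilon\big)>1-\delta .$$

The proof, in Appendix C, compares the sampled run with the exact run only until the optimal action takes the lead. After that point only nearly optimal actions can overtake it, and these serve equally well in the improvement bound.

**Comparison.** Theorem 4.2 of KWD asserts the same conclusion under (2) and
$$K_h\ge\frac{5N_h^3H^2}{c_h^2\delta^2}.\tag{3}$$
For the uniform initialisation, Theorem 4.1 proves this and needs only $K_h\ge N_h^2$. For any other initialisation it proves the assertion as soon as $N_h\ge e^{4T_h}$.

The original proof (KWD, Lemma D.9) uses the inequality $(1+n^{-1/2})^{n-1}\le n$, which fails for large $n$, for instance $n=100$. This gap cannot be closed in general.

**Proposition 4.2.** *There are an MDP with $H=1$, one state and $R^*=1$, and a sequence of initialisations and parameters $(N,\eta,K)$, with the following properties. For any fixed $\epsilon,\delta>0$, conditions (2) and (3) eventually hold. Nevertheless, $\mathbb P(V_0^*-V_0^{\hat\pi}>1/118)\to1$.*

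## 5 Conclusion and future work

The convergence of dynamic softmax PG rests on two calculations: the change in value and the change in $e^{-\theta}$ during one step. Both use that $Q_h$ is fixed while epoch $h$ is trained. With sampled gradients, the batch size (3) is insufficient for some initialisations. We have not tried to optimise the factor $e^{4t_h}$, and the correct dependence on the initialisation remains open.

## Appendix A. Preliminary results

Fix $h$ and $s$. Write $a^*=a_h^*(s)$, $n_0=n_h(s)$ and
$$g_a=\frac{Q_h(s,a^*)-Q_h(s,a)}{R_h}\in[0,1].$$
For a vector of logits $x=\theta(s,\cdot)$ define
$$Z=\sum_ae^{x(a)},\qquad \pi_a=\frac{e^{x(a)}}Z,\qquad \Delta=\sum_a\pi_ag_a,\qquad G_a=\pi_a(\Delta-g_a).$$
Then $E_h(\theta,s)=R_h\Delta(x)$ and $G=-\nabla\Delta$. In state $s$, the iteration (1) therefore reads
$$x_{n+1}=x_n+\alpha G(x_n),\qquad \alpha=\eta_hR_h\mu_h(s)\le\tfrac12 .$$
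We write $Z_n=Z(x_n)$ and $\Delta_n=\Delta(x_n)$. Note that $|G_a|\le\pi_a$ and $\sum_aG_a=0$. In particular, the sum of the logits is conserved.

**Lemma A.1.** *For all $x$ and all actions $a,b$,*
$$x(a)-x(a^*)\le g_a\quad\Longrightarrow\quad G_a\le G_{a^*},\tag{4}$$
$$\Delta(x)-\Delta(x+\alpha G)=\frac{\sum_aG_a(e^{\alpha G_a}-1)}{\sum_a\pi_ae^{\alpha G_a}}\ \ge\ \frac\alpha2\,(G_b^+)^2 .\tag{5}$$

*Proof.* Since $0\le\Delta\le1$, we have $G_a\le\pi_a\Delta(1-g_a)\le\pi_ae^{-g_a}\Delta$. Under the hypothesis of (4), this is at most $\pi_{a^*}\Delta=G_{a^*}$.

For the identity in (5), average $\Delta(x)-g_a$ under the new policy, which is proportional to $\pi_ae^{\alpha G_a}$, and use $\sum_aG_a=0$. Every term of the numerator is nonnegative, and term $b$ is at least $\alpha(G_b^+)^2$. The denominator is at most $e^{1/2}<2$. ∎

The next two lemmas are standard.

**Lemma A.2.** *Let $q>0$. If real numbers $d_n$ satisfy $d_{n+1}\le d_n-q(d_n^+)^2$ for $0\le n<N$, then $d_N\le1/(qN)$.*

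*Proof.* We may assume $d_N>0$. Then all terms are positive and $1/d_{n+1}-1/d_n\ge q\,d_n/d_{n+1}\ge q$. Sum over $n$. ∎

**Lemma A.3.** *If $\hat\pi_h=\pi^{\theta_h}$ for all $h$, then $V_0^*-V_0^{\hat\pi}\le\sum_h\max_sE_h(\theta_h,s)$.*

*Proof.* The Bellman equations give
$$V_h^*(s)\le\max_aQ_h(s,a)+\|V_{h+1}^*-V_{h+1}^{\hat\pi}\|_\infty,\qquad V_h^{\hat\pi}(s)=\max_aQ_h(s,a)-E_h(\theta_h,s).$$
Subtract and iterate over $h$. ∎

## Appendix B. Proofs of Section 3

**Proof of Proposition 3.1.** By (4), an action whose logit is at most that of $a^*$ never overtakes $a^*$. Hence $\pi_{a^*}(x_n)\ge1/|\mathcal A|$ for all $n\ge n_0$. This settles the case $n_0=0$, which includes the uniform initialisation.

Now let $n<n_0$, where $n_0=\infty$ is allowed for the moment. By the choice of $a^*$, no optimal action is ever ahead of it. So the most probable action at step $n$ is suboptimal, and $\Delta_n\ge\gamma/|\mathcal A|$, where $\gamma$ is the smallest positive $g_a$.

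Put $u_n(a)=e^{-x_n(a)}$. Since $u_n(a)\pi_a(x_n)=1/Z_n$, the mean value theorem gives
$$u_{n+1}(a)-u_n(a)=\vartheta_{n,a}\,\frac{\alpha}{Z_n}\,(g_a-\Delta_n),\qquad \vartheta_{n,a}\in[\tfrac12,2].\tag{6}$$
Sum (6) for $a=a^*$. As $g_{a^*}=0$ and $u_n(a^*)>0$, we obtain
$$\sum_{n<n_0}\frac\alpha{Z_n}\le C:=\frac{2|\mathcal A|\,u_0(a^*)}\gamma .\tag{7}$$

Then (6) gives $u_n(a)\le u_0(a)+2C$ for every $a$ and every $n<n_0$. So the logits are bounded from below before step $n_0$. Their sum is constant, so they are also bounded from above. These bounds depend only on $g$ and $x_0$.

Consequently $Z_n\le C'$ and $\pi_{a^*}(x_n)\ge1/C'$ for $n<n_0$, with some $C'=C'(g,x_0)$. Finally, (7) gives $\alpha n_0\le CC'$. Take the worst of the finitely many states. ∎

**Proof of Lemma 3.2.** We have $G_{a^*}(x_n)\ge c_h\Delta_n$, so (5) gives $\Delta_{n+1}\le\Delta_n-\frac\alpha2c_h^2\Delta_n^2$. By Lemma A.2, $\Delta_n\le2/(\alpha c_h^2n)$. Multiply by $R_h$. ∎

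**Proof of Theorem 3.3.** By Lemma 3.2, every final local error is at most $4R_h/(\mu_h(s)c_h^2N_h)\le\epsilon/H$. Apply Lemma A.3. The claims about $c_h$ are contained in Proposition 3.1. ∎

## Appendix C. Proof of Theorem 4.1

We keep the notation of Appendix A and write $\operatorname{osc}v=\max_av(a)-\min_av(a)$. The first step is a deterministic perturbation of Lemma 3.2.

**Lemma C.1.** *Let $y_0=x_0$ and $y_{n+1}=y_n+\alpha G(y_n)+\xi_n$, with arbitrary vectors $\xi_n$. If $\rho\ge e^{2\alpha n_0}\sum_{n<N}\operatorname{osc}\xi_n$, then*
$$\Delta(y_N)\le2\rho+\frac{2e^{2\rho}}{\alpha c_h^2N}.$$

*Proof.* The derivatives of $\Delta$ and $G_a$ in direction $v$ are $-G\cdot v$ and $G_a(v(a)-\pi\cdot v)-\pi_a\,G\cdot v$. Their absolute values are at most $\operatorname{osc}v$ and $2\pi_a\operatorname{osc}v$, respectively. Hence
$$|\Delta(y)-\Delta(x)|\le\operatorname{osc}(y-x),\qquad \operatorname{osc}(G(y)-G(x))\le2\operatorname{osc}(y-x).\tag{8}$$

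We claim that for every $n\le N$ there is an action $b$ with
$$g_b\le\rho\qquad\text{and}\qquad\pi_b(y_n)\ge c_he^{-\rho}.\tag{9}$$
Put $\rho_n=e^{2\alpha n_0}\sum_{t<n}\operatorname{osc}\xi_t\le\rho$. For $n\le n_0$, iterating (8) gives $\operatorname{osc}(y_n-x_n)\le\rho_n$, so $b=a^*$ works.

For $n\ge n_0$, set $z_a=x_{n_0}(a)-x_{n_0}(a^*)\le0$ and $\mathcal B=\{a:g_a\le z_a+\rho\}$. Note that $a^*\in\mathcal B$. For $a\notin\mathcal B$ we have
$$y_n(a)-y_n(a^*)\le z_a+\rho_n<g_a .$$
Indeed, this holds at $n=n_0$, and (4) carries it from $n$ to $n+1$.

Let $b$ maximise $y_n$ over $\mathcal B$. Then $g_b\le\rho$, and $y_n(a)-y_n(b)\le z_a+\rho$ for every $a$. For $a\notin\mathcal B$ this follows from the last display. For $a\in\mathcal B$ the left side is nonpositive and the right side is nonnegative. Exponentiating and summing over $a$ gives $1/\pi_b(y_n)\le e^\rho/\pi_{a^*}(x_{n_0})$, which proves (9).

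Now put $d_n=\Delta(y_n)-\rho-\sum_{t<n}\operatorname{osc}\xi_t$. By (5), (8) and (9),
$$d_{n+1}\le d_n-\tfrac\alpha2c_h^2e^{-2\rho}(d_n^+)^2 .$$
Lemma A.2 completes the proof. ∎

**Proof of Theorem 4.1.** Condition on the training of the epochs after $h$, and put $\epsilon_h=\epsilon/(HR_h)$. We show that with probability at least $1-\delta/(2H)$, the final value of $\Delta$ is below $\epsilon_h$ in all states. A union bound over $h$ and Lemma A.3 then give the theorem. As $\Delta\le1$, we may assume $\epsilon_h\le1$.

The estimator is unbiased, because $\mathbb E[\hat R^i\mid s^i,a^i]=Q_h(s^i,a^i)$. Each summand has norm at most $\sqrt2R_h$. So the estimation error $\phi_n$ in step $n$ satisfies $\mathbb E\|\phi_n\|_2\le R_h\sqrt{2/K_h}$.

Lemma C.1 applies in all states at once, with $\xi_n=\eta_h\phi_n(s,\cdot)$ and
$$\rho=\sqrt2\,e^{2t_h}\eta_h\sum_{n<N_h}\|\phi_n\|_2 .$$
By (2) and the choice of $K_h$,
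$$\mathbb E\rho\le e^{2t_h}\sqrt{N_h/K_h}\le N_h^{-1/2}\le\frac{\delta\epsilon_h}{12H},\qquad \alpha c_h^2N_h=\tfrac12\mu_h(s)c_h^2\sqrt{N_h}\ge\frac6{\epsilon_h}.$$
Markov's inequality gives $\rho\le\epsilon_h/6$ with probability at least $1-\delta/(2H)$. On this event $\Delta(y_{N_h})\le(1+e^{1/3})\epsilon_h/3<\epsilon_h$. ∎

## Appendix D. Examples

### D.1 Proof of Proposition 4.2

In this example the exact run succeeds because certain actions remain exactly tied. Sampling breaks the ties, and a suboptimal action then takes almost all the probability for more than $N$ steps.

Let $k=58$ and $\gamma=1/(k+1)$. For $j=1,\dots,k+1$, group $j$ consists of $m_j=31^{k+1-j}$ actions with reward $j\gamma$. Thus group $k+1$ is $\{a^*\}$. Let $1/\lambda\to\infty$ through the integers, and set
$$N=\lambda^{-30},\qquad K=\lambda^{-100},\qquad\alpha=\eta=\lambda^{15}/2,\qquad\kappa=\sqrt{\alpha/K}\asymp\lambda^{k-1/2}.$$
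Implied constants are independent of $\lambda$ and of the step number.

We work in the coordinates $u=e^{-x}$, in which $\min u/|\mathcal A|\le1/Z\le\min u$. Exact and sampled steps both conserve $\prod_au(a)$. An exact step is
$$u_{n+1}=u_n+\frac\alpha{Z_n}(g-\Delta_n\mathbf 1)+F(u_n),\qquad F_a(u)=u(a)\big(e^{-\alpha G_a}-1+\alpha G_a\big).\tag{10}$$
The function $F$ and its derivatives in $x$ are $O(\alpha^2/Z)$. Since $1/u(a)\le Z$, it follows that $F$ is $O(\alpha^2)$-Lipschitz in $u$.

**Step 1: the initialisation.** The map $x\mapsto x+\alpha G(x)$ is invertible, because $\alpha G$ is a contraction. Start from the point $u_m$ that equals $\lambda^j$ on group $j$, and iterate backwards. Put $\ell_n=\sum_{t=n}^{m-1}\alpha/Z_t$. Stop as soon as $\ell_n\ge1$, and number the steps so that this happens at $n=0$. We verify below that the procedure stops.

By symmetry, $u_n$ has a common value $u_n(j)$ on group $j$. Summing (10) gives
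$$u_n(j)\le\lambda^j+2\ell_n,\qquad u_n(j)-u_n(i)\ge\gamma\ell_n/2-\lambda^i\quad(i<j).\tag{11}$$
The first bound implies $\ell_n-\ell_{n+1}\le\alpha(1+2\ell_n)$, so $\ell_n\le2$ throughout.

Let $u_n$ be smallest on group $i$. Then $\ell_n\lesssim\lambda^{i-1}$. This is clear for $i=1$, and otherwise follows from (11) for groups $i-1$ and $i$. Thus $u_n(j)/\lambda^j$ is $O(1)$ for $j<i$, and $O(\lambda^{i-1-j})$ for $j>i$. We also have
$$\prod_j\big(u_n(j)/\lambda^j\big)^{m_j}=1,\qquad\sum_{j>i}(j-i+1)m_j\le m_i .$$
Therefore $u_n(i)\gtrsim\lambda^{i+1}$, and so
$$\lambda^2(\ell_n+\lambda^k)\lesssim1/Z_n\le u_n(a^*)\lesssim\ell_n+\lambda^k.\tag{12}$$

Each backward step thus multiplies $\ell_n+\lambda^k$ by at least $1+\mathrm{const}\cdot\alpha\lambda^2$. So the procedure stops, and
$$\alpha m\lesssim\lambda^{-3},\qquad Z_t/Z_n\lesssim\lambda^{-2}\quad(t\le n\le m).\tag{13}$$
By (12), $\pi_{a^*}(x_n)\gtrsim\lambda^2$ for $n\le m$. From step $m$ on, $a^*$ is the most probable action. Hence $c_0\gtrsim\lambda^2$. The thresholds in (2) and (3) are then $O(\lambda^{-8})$ and $O(\lambda^{-94})$, so both conditions eventually hold.

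**Step 2: the size of the noise.** Bars refer to the sampled run $y_{n+1}=y_n+\alpha G(y_n)+\xi_n$. It satisfies (10) with the additional term
$$\zeta_n(a)=\bar u_n(a)e^{-\alpha G_a(y_n)}\big(e^{-\xi_n(a)}-1\big).$$
Put $M_n=\sum_{t<n}\zeta_t$ and $\bar\ell_n=\ell_0-\sum_{t<n}\alpha/\bar Z_t$. Let $\nu$ be the first $n$ with $\bar\ell_n<0$ or $\|M_n\|>1$. For $n<\nu$, summing the recursion gives $\bar u_n=O(1)$, and hence $\bar\ell_{n+1}\ge-O(\alpha)$.

Conditionally on the past, $\xi_n$ is centred and
$$\bar u_n(a)\,\mathbb E[\xi_n(a)^2\mid\text{past}]\le\bar u_n(a)\,\alpha^2\pi_a(y_n)/K=\kappa^2(\bar\ell_n-\bar\ell_{n+1}).\tag{14}$$
So the martingale $L_n(a)=-\sum_{t<n\wedge\nu}\bar u_t(a)\xi_t(a)$ has variance $O(\kappa^2)$. Expand $e^{-\xi}-1=-\xi+O(\xi^2)$. Up to step $\nu$, the difference $M-L$ is then a martingale of variance $O(\alpha^2\kappa^2)$, plus terms of expected total size $O(\kappa^2)$. The inequalities of Doob and Markov give
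$$\sup_{n\le\nu}\|M_n\|=O_{\mathbb P}(\kappa),\qquad\sup_{n\le\nu}\|M_n-L_n\|=o_{\mathbb P}(\kappa).$$

**Step 3: the runs stay close at first.** Let $n_1$ be the first $n$ with $\ell_n<\kappa\lambda^{-14}$. By (12) and (13), $\ell_{n_1}\asymp\kappa\lambda^{-14}$ and $n_1\le m<N$. Fix $B$ and work on the event $\sup_{n\le\nu}\|M_n\|\le B\kappa$. Constants may now depend on $B$.

Put $w_n=\bar u_n-u_n$ and $\sigma_n=\ell_n-\bar\ell_n$. We show by induction that
$$\|w_n\|+|\sigma_n|\le\kappa\lambda^{-6}\quad\text{and}\quad n<\nu\qquad\text{for all }n\le n_1 .$$
Suppose this holds before step $n$. For $t\le n$, summing the two recursions gives
$$w_t=\sigma_tg+\beta_t\mathbf 1+M_t+o(\kappa)\tag{15}$$
with scalars $\beta_t$, because the $F$-terms differ in total by $O(m\alpha^2\kappa\lambda^{-6})=o(\kappa)$.

For $t<n$, (12) gives $Z_t\|w_t\|=o(1)$ and $Z_t\|w_t\|^2=O(\kappa)$. Expanding the conservation law $\sum_a\log(1+w_t(a)/u_t(a))=0$ yields $\pi(x_t)\cdot w_t=O(\kappa)$. Hence (15) becomes
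$$w_t=\sigma_t(g-\Delta_t\mathbf 1)+O(\kappa).$$

As a function of $u$, the quantity $1/Z$ has partial derivatives $\pi_a^2$ and second derivatives $O(Z)$. With $b_t=\sum_a\pi_a(x_t)^2(g_a-\Delta_t)$, Taylor's formula gives
$$\sigma_{t+1}=\sigma_t+\frac\alpha{\bar Z_t}-\frac\alpha{Z_t}=(1+\alpha b_t)\sigma_t+O(\alpha\kappa),\qquad\frac{Z_t}{Z_{t+1}}=1+\alpha b_t+O(\alpha^2).$$
By (13) and $m\alpha^2=o(1)$, every product of consecutive factors $1+\alpha b_t$ is $O(\lambda^{-2})$. Since $\sigma_0=0$, we get $\sigma_n=O(\lambda^{-2}m\alpha\kappa)=O(\kappa\lambda^{-5})$.

The conservation law also forces $\min w_n\le0\le\max w_n$. By (15), $\beta_n$ and $w_n$ are therefore $O(\kappa\lambda^{-5})$ as well. Finally $\bar\ell_n=\ell_n-\sigma_n>0$, which closes the induction.

**Step 4: the ties break.** We use the martingale central limit theorem in the following form (Hall and Heyde, 1980, Corollary 3.1 and the remarks following it). Suppose that the differences of a martingale array are bounded by constants tending to zero, and that their conditional variances sum to $1+o_{\mathbb P}(1)$. Then the row sums converge in law to a standard normal variable.

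Let $a\ne a'$ belong to group $k$. A single action $A$ sampled in step $t<\nu$ contributes
$$-\frac{\alpha k\gamma}K\big(\bar u_t(a)\mathbf 1_{A=a}-\bar u_t(a')\mathbf 1_{A=a'}\big)=O(\kappa^2)$$
to $L(a)-L(a')$. These contributions are centred. Up to step $n_1$ their conditional variances sum to
$$\kappa^2(k\gamma)^2\sum_{t<n_1\wedge\nu}\big(\bar u_t(a)+\bar u_t(a')\big)\frac\alpha{\bar Z_t}.$$
By Step 3, in which $B$ was arbitrary, this is $1+o_{\mathbb P}(1)$ times the same sum over $t<n_1$ for the exact run. The latter is deterministic and of order $\kappa^2$, since $\gamma\ell_t/2-\lambda\le u_t(k)\le5$ by (11). So $L_{n_1}(a)-L_{n_1}(a')$ is asymptotically normal with standard deviation of order $\kappa$.

By (14) and Doob's inequality, $L$ moves by only $o_{\mathbb P}(\kappa)$ after step $n_1$. For large $B$ and small $\lambda$, the following therefore hold with probability as close to one as we wish:
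$$\sup_{n\le\nu}\|M_n\|\le B\kappa,\qquad|M_n(a)-M_n(a')|\ge\kappa/B\quad(n_1\le n\le\nu,\ a\ne a'\text{ in group }k).\tag{16}$$

**Step 5: the sampled run stalls.** Assume (16), and let $n_1\le n<\nu$. The $F$-terms of the sampled run between $n_1$ and $n$, and of the exact run between $n_1$ and $m$, sum to $O(\alpha\kappa\lambda^{-14})=o(\kappa)$. Together with (15) this gives, for scalars $\beta_n'$,
$$\bar u_n=u_m-\bar\ell_n\,g+\beta_n'\mathbf 1+M_n+o(\kappa).\tag{17}$$
Moreover $\bar u_n(a^*)\le\bar u_{n_1}(a^*)+O(\kappa)=O(\kappa\lambda^{-14})$. So each step lowers $\bar\ell_n$ by $\alpha/\bar Z_n=o(\kappa)$.

Put $\omega=\lambda^{k-3/4}$, so that $\kappa\ll\omega\ll\lambda^{k-1}\ll\bar\ell_{n_1}$. To fall below $\omega$, the sequence $\bar\ell_n$ must cross $[\omega,2\omega]$ in steps of size $o(\omega)$.

While it lies in this interval, take differences of coordinates in (17) and use $\bar u_n>0$. Comparison with $a^*$ gives $\bar u_n\gtrsim\lambda^j$ on each group $j<k$. Comparison with group $k$ gives $\bar u_n(a^*)\gtrsim\omega\ge\lambda^{k+1}$. By conservation, the product of the 31 coordinates in group $k$ is then $O(\lambda^{31k})$.

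By (16) and (17), these coordinates are pairwise $\gtrsim\kappa$ apart, so all but one of them are $\gtrsim\kappa$. Hence
$$1/\bar Z_n\le\min\bar u_n\lesssim\lambda^{31k}\kappa^{-30}\asymp\lambda^{k+15}.$$
Even $N$ such steps lower $\bar\ell_n$ by only $O(N\alpha\lambda^{k+15})=O(\lambda^k)=o(\omega)$.

Thus $\bar\ell_N\ge\omega$ and $N<\nu$. By (17), every action of group $k$ is still more probable than $a^*$ at step $N$. So $a^*$ has probability less than $1/2$, and the error exceeds $\gamma/2=1/118$. ∎

### D.2 Simultaneous training

Theorems 3.2 and 4.1 of KWD concern gradient ascent on $V_0(\mu)$ in the logits of all epochs at once. They assert that it suffices to take $N$ and $K$ polynomial in $H$, $|\mathcal S|$, $R^*$, $\|1/\mu\|_\infty$, $1/\epsilon$, $1/\delta$ and $1/c$. Here $c$ is the infimum, along the exact run, of the probabilities of the actions of a fixed optimal policy. A standard chain example, in the spirit of Kakade and Langford (2002), contradicts both statements.

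Take states $0,\dots,H$ in every epoch, with $\mu$ uniform and state $0$ absorbing. The action *quit* leads to $0$. The action *go* leads from $i$ to $i+1$ for $1\le i<H$. In state $H$ it pays $1$ and leads to $0$. There are no other rewards. Start with all logits equal to zero, and use any step size at most $1$. Always playing *go* is optimal, and its advantage is never negative, so $c=1/2$.

We have $V_0^*(1)=1$ and $V_0^\pi(1)=\prod_h\pi_h(\text{go}\mid h+1)$. The logits in this product affect no other initial state, so their partial derivatives are at most $V_0^\pi(1)$ in absolute value. As long as these logits lie in $[-\frac12,\frac12]$, we have $V_0^\pi(1)\le(3/4)^H$. With exact gradients, the error therefore remains at least $1/(4(H+1))$ for $\lfloor\frac12(4/3)^H\rfloor$ steps.

With sampled gradients, these logits do not move until a trajectory from state $1$ is rewarded. The probability that this happens during training is at most $NK2^{-H}$, which tends to zero when $N$ and $K$ are polynomial in $H$.
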